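# The expected squared jumped distance has a single peak for log-concave targets in ten or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scale of a random walk Metropolis algorithm can be tuned by climbing the expected squared jumped distance (ESJD), but this function may have several local maxima even when the target is unimodal. We prove that it has exactly one stationary point for every log-concave target in dimension $d\ge10$. The proposal may be Gaussian or multivariate $t$ with any scale matrix, provided that distance is measured in the norm defined by that matrix. No smoothness, symmetry or bound on the conditioning of the target is needed. The proof rests on a new concavity inequality, of the type of the Gaussian (B)-theorem, for a weight that is not log-concave. For $2\le d\le9$ we leave the general question open. However, for Gaussian proposals, log-concave targets and every $d\ge3$, a modified objective has a single peak, which attains at least a fraction $1-4/d^2$ of the maximal ESJD.

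**Key Words.** Adaptive Markov chain Monte Carlo; (B)-theorem; log-concave distributions; Metropolis algorithm; optimal scaling; unimodality

## 1 Introduction

### 1.1 Local optimization of the ESJD: motivation and difficulties

Pasarica and Gelman (2004) tune the Metropolis algorithm by estimating its ESJD, $h(\gamma)$, as a function of the proposal scale $\gamma$. They pass the estimate to a local optimizer such as Newton's or Brent's method. Their convergence result for the ratio estimator (Proposition 1 of that paper) assumes that $h$ and its estimate are concave. This cannot hold on the whole range of scales, since $h$ is positive and, for light-tailed targets, tends to zero at infinity. A local optimizer needs less, namely that $h$ have only one peak. For which targets is that true?

Most work on optimal scaling studies a limit in which the efficiency curve is explicit. The limit may be taken in the dimension, for product targets (Roberts, Gelman, and Gilks (1997)) or under conditions on smoothness and dependence (Yang, Roberts, and Rosenthal (2020)), or in the sample size (Schmon and Gagnon (2022)). Convergence of a rescaled curve does not count the peaks of the curve for a given target. In fixed dimension, Fill and Janson (2026) bound the size of the jumps.

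The closest work is that of Sherlock and Roberts (2009). They show that a maximizer exists for spherically symmetric unimodal targets, under moment conditions. They also exhibit a unimodal scale mixture of two Gaussians in dimension 10 whose ESJD has two peaks, at acceptance rates 0.26 and 0.0026. Unimodality of the target is therefore not enough, and log-concavity is the natural next hypothesis. We know of no earlier uniqueness theorem for general multivariate log-concave targets.

Convex geometry comes close to supplying one. The (B)-theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004) says that the Gaussian measure of $e^tK$ is log-concave in $t$ for every symmetric convex set $K$. Its functional form implies that the acceptance rate is log-concave in $\log\gamma$. The theorem has been extended to a class of radially decreasing densities by Cordero-Erausquin and Rotem (2023), and to all even log-concave measures in a preprint of OpenAI (2026). The ESJD, however, involves the weight $|z|^2e^{-|z|^2/2}$, which is neither decreasing nor log-concave. For this weight the corresponding statement is false in every dimension $d\ge2$ (Section 4.1).

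### 1.2 Our approach based on the accepted jumps

We show that log-concavity in $\log\gamma$ does hold wherever the accepted jumps have mean squared length at least $8\gamma^2$. When $d\ge10$, every stationary point lies in that region. The argument has three steps.

1. Express the second derivative of $\log h$ through a monotone function of the jump length. This isolates an unfavorable contribution, which comes from very short jumps.
2. Bound this contribution by a quantity $\omega$ that measures how far the covariance of the accepted jumps is from an orthogonal projection. For this we prove a comparison between different proposal scales.
3. Show that the favorable contribution is at least a larger multiple of $\omega$.

Both contributions can be arbitrarily small at a stationary point of a badly conditioned target. It is therefore not enough to know that short jumps are rare, and steps 2 and 3 supply the relative bound that is needed.

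Section 2 states the theorem and its ingredients. Section 3 treats the importance sampling estimator, other kernels, and low dimensions. Section 4 gives counterexamples to stronger statements, and Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 The shape of the objective function

### 2.1 Notation

Throughout, $\pi$ is a log-concave probability density on $\mathbf R^d$, which may vanish outside a convex set. Fix any positive definite matrix $\Sigma$. From the state $\theta$ the algorithm proposes $\theta+\Delta$, where $\Delta\sim N(0,\gamma^2\Sigma)$, and accepts with probability $\alpha=\min\{1,\pi(\theta+\Delta)/\pi(\theta)\}$. With $\theta\sim\pi$, the acceptance rate and the ESJD are

$$a(\gamma)=\mathbf E\,\alpha,\qquad h(\gamma)=\mathbf E\left[\|\Delta\|^2_{\Sigma^{-1}}\,\alpha\right],\qquad \|\Delta\|^2_{\Sigma^{-1}}=\Delta^\top\Sigma^{-1}\Delta .$$

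The same matrix defines the proposal and the norm, as in Section 3 of Pasarica and Gelman (2004). It need not be related to the covariance of $\pi$. Linear maps preserve log-concavity, so we take $\Sigma=I$ in all proofs.

The mean acceptance probability of a given increment $z$ is

$$A(z)=\int\min\{\pi(x),\pi(x+z)\}\,dx=1-\tfrac12\|\pi-\pi(\cdot+z)\|_{L^1}.$$

This function is continuous and even, with $A(0)=1$. Its integrand is log-concave in $(x,z)$, and marginals of log-concave functions are log-concave (Prékopa (1973)). Hence $A$ is log-concave, and in particular nonincreasing along rays. It decays exponentially because $\pi$ does. We have

$$a(\gamma)=\int A(z)\frac{e^{-|z|^2/2\gamma^2}}{(2\pi\gamma^2)^{d/2}}\,dz,\qquad h(\gamma)=\int|z|^2A(z)\frac{e^{-|z|^2/2\gamma^2}}{(2\pi\gamma^2)^{d/2}}\,dz. \tag{1}$$

Both functions are positive and real analytic, and $h$ tends to zero as $\gamma\to0$ and as $\gamma\to\infty$.

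Let $Z$ have the law of $\Delta/\gamma$ given acceptance. Its density is proportional to $A(\gamma z)e^{-|z|^2/2}$. Put $S=|Z|^2$ and define the following functions of $\gamma$:

$$C=\mathbf E\,ZZ^\top,\qquad u=\mathbf ES=\operatorname{tr}C,\qquad \omega=\operatorname{tr}(C-C^2),$$

$$\delta=2u-\operatorname{var}S,\qquad r=\frac{\mathbf ES^2}{\mathbf ES}=u+2-\frac\delta u .$$

A density proportional to a log-concave function times $e^{-|z|^2/2}$ has covariance at most $I$ (Brascamp and Lieb (1976)), so $0\prec C\preceq I$. The spherical average of $A$ is nonincreasing and nonconstant, so $u<d$. It follows that $\omega>0$.

### 2.2 Derivatives with respect to the scale

Set $t=\log\gamma$. Primes on functions of the scale denote derivatives in $t$. If $f$ is a homogeneous polynomial of degree $j$, differentiation under the integral sign gives

$$(\mathbf Ef(Z))'=\operatorname{cov}(f(Z),S)-j\,\mathbf Ef(Z).$$

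Together with (1) and the identity $h=\gamma^2au$, this yields

$$(\log a)'=u-d,\qquad C'=\operatorname{cov}(ZZ^\top,S)-2C,\qquad u'=-\delta, \tag{2}$$

$$(\log h)'=r-d,\qquad u\,(\log h)''=\mathbf ES^3-(r+2)\,\mathbf ES^2 . \tag{3}$$

The (B)-theorem is the variance inequality $\delta\ge0$. By (3), concavity of $\log h$ is an inequality for the third moment of $S$.

### 2.3 Three inequalities for the accepted jumps

We use the following result of Cordero-Erausquin and Rotem (2023), which is the (B)-theorem for the uniform measure on a ball: *if $K\subset\mathbf R^n$ is an origin-symmetric convex body and $B^n$ is the Euclidean unit ball, then $y\mapsto\operatorname{vol}(K\cap e^yB^n)$ is log-concave.* Our first proposition is its functional form.

**Proposition 1.** Let $F(\rho)=\int_{|z|\le\rho}A(z)\,dz$. Then $y\mapsto\log F(e^y)$ is concave.

*Proof.* See Appendix.

**Proposition 2.** At every scale, $\delta\ge\frac23\,\omega>0$. In particular, $u$ is strictly decreasing in $\gamma$, and $u\le r<u+2$.

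*Proof.* See Appendix.

Putterman (2026, Theorem 4), sharpening work of Herscovici, Livshyts, Rotem, and Volberg (2023), proved that $\omega$ is at most a universal multiple of $\delta$ when $\delta$ is small. We need an explicit constant and no smallness condition. Like his proof, ours uses Bochner's formula and the idea behind the improved Lichnerowicz inequality of Klartag (2023).

The third inequality limits how much $u$ can increase when the proposal is shrunk.

**Proposition 3.** For every $\gamma>0$ and $b\ge1$,

$$u(\gamma/\sqrt b)-u(\gamma)\le(b+1)\,\omega(\gamma).$$

*Proof.* See Appendix.

The proof rotates two independent copies of $Z$, a device familiar from Lieb (1990) and, for even log-concave functions, from Nakamura and Tsuji (2024).

### 2.4 Uniqueness of the optimal scale

**Theorem.** Let $\pi$ be any log-concave density on $\mathbf R^d$ and $\Sigma$ any positive definite matrix.

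(a) At every scale for which $u\ge8$,

$$(\log h)''\le-\frac{\delta}{4u}<0 .$$

(b) If $d\ge10$, then $h$ has exactly one stationary point $\gamma_*$ in $(0,\infty)$. Its derivative is positive below $\gamma_*$ and negative above, and its second derivative at $\gamma_*$ is negative. Moreover, $\log h$ is strictly concave in $\log\gamma$ for $\gamma\le\gamma_*$.

*Proof.* Part (a) is proved in the Appendix. For (b), suppose that $(\log h)'\ge0$ at some scale. Then $r\ge d$ by (3), so $u>d-2\ge8$ by Proposition 2, and $(\log h)''<0$ by (a). Thus $(\log h)'$ crosses zero strictly downward at each of its zeros, and so has at most one. It has at least one because $h$ vanishes at both ends of $(0,\infty)$. The remaining assertions follow. ∎

## 3 Consequences for implementation

### 3.1 The importance sampling estimator

Run the chain at a fixed scale $\gamma_0$, starting from any point where $\pi>0$. Record the proposed increments $\Delta_i$ and their acceptance probabilities $\alpha_i$. The ratio estimator of Pasarica and Gelman (2004) is

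$$\hat h_T(\gamma)=\frac{\sum_{i=1}^T\|\Delta_i\|^2_{\Sigma^{-1}}\,\alpha_i\,w_\gamma(\Delta_i)}{\sum_{i=1}^Tw_\gamma(\Delta_i)},$$

where $w_\gamma$ is the ratio of the $N(0,\gamma^2\Sigma)$ density to the $N(0,\gamma_0^2\Sigma)$ density. The theorem lets us replace their concavity assumption by an assumption on the target alone.

**Proposition 4.** Let $d\ge10$, and let $\Gamma\subset(0,\infty)$ be a compact interval with $\gamma_*$ in its interior. With probability 1, for all large $T$, the function $\hat h_T$ has exactly one stationary point in $\Gamma$. This point maximizes $\hat h_T$ over $\Gamma$ and converges to $\gamma_*$.

*Proof.* The proposal density is positive, so the Metropolis chain on $\{\pi>0\}$ is $\pi$-irreducible and hence Harris recurrent (Tierney (1994), Corollary 2). The strong law therefore holds for integrable functions of the state and the proposal.

Consider the summands of the numerator and denominator and their first three derivatives. After multiplication by the $N(0,\gamma_0^2I)$ density, each is bounded uniformly on $\Gamma$ by a polynomial in $|\Delta|$ times $\exp\{-|\Delta|^2/(2(\max\Gamma)^2)\}$. The strong law gives convergence of the averages on a countable dense set. Applied to these envelopes, it also gives equicontinuity of the averages and of their first two derivatives. Hence $\hat h_T\to h$ in $C^2(\Gamma)$ almost surely.

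By the theorem, $h''<0$ on a closed neighborhood of $\gamma_*$, and $h'$ is bounded away from zero on the rest of $\Gamma$. The conclusion follows, since the neighborhood can be taken arbitrarily small. ∎

### 3.2 Heavy-tailed kernels and Metropolis within Gibbs

**Proposition 5.** Let $d\ge10$, and let the increments be multivariate $t$ with $\nu>0$ degrees of freedom and scale matrix $\gamma^2\Sigma$. Then the ESJD in the norm $\|\cdot\|_{\Sigma^{-1}}$ has exactly one stationary point, which is its global maximum.

*Proof.* We use the smooth case of the argument that log-concave convolution preserves unimodality (Ibragimov (1956)). Put $\eta(y)=h(e^y)$ and $y_*=\log\gamma_*$. The $t$ law is a Gaussian scale mixture, so its ESJD at scale $e^t$ is

$$H(t)=\int\eta(y)\,g(y-t)\,dy,\qquad g(y)\propto\exp\left(-\nu y-\tfrac\nu2e^{-2y}\right).$$

The function $\ell(y)=-g'(y)/g(y)=\nu(1-e^{-2y})$ is strictly increasing. Since $\eta'$ is integrable and $g,g'$ are bounded, $H'(t)=\int\eta'(y)g(y-t)\,dy$. At a zero of $H'$,

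$$H''(t)=\int\eta'(y)\,\{\ell(y-t)-\ell(y_*-t)\}\,g(y-t)\,dy<0,$$

because $\eta'(y)$ has the sign of $y_*-y$. Finally, $H$ vanishes at $\pm\infty$ by dominated convergence. ∎

**Remark.** Suppose that the Metropolis step updates only a block of $d$ coordinates of a jointly log-concave target. Then (1) holds with $A$ restricted to that block. The restriction is again continuous, even, log-concave and exponentially decaying, with value 1 at the origin, and these are the only properties we use. The theorem and Proposition 5 therefore hold for the stationary ESJD of a block update, with $d$ the size of the block.

### 3.3 Low dimensions

For Gaussian proposals, consider the modified objective

$$\tilde h(\gamma)=h(\gamma)+2\gamma^2a(\gamma).$$

It can be estimated from the same output as $h$. It is the ESJD that we would record if two extra coordinates, with no effect on acceptance, moved along with the chain.

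**Proposition 6.** (a) In every dimension, $\log\tilde h$ is concave in $\log\gamma$. If $d\ge3$, then $\tilde h$ has exactly one stationary point $\tilde\gamma$, and

$$h(\tilde\gamma)\ge\left(1-\frac4{d^2}\right)\max_\gamma h(\gamma).$$

(b) Suppose that, in coordinates where $\Sigma=I$, the function $A$ is invariant under permutations and sign changes of the coordinates. Then $\log h$ is concave in $\log\gamma$ and has exactly one stationary point.

*Proof.* See Appendix.

Part (b) covers all log-concave targets on the line. In any dimension it covers elliptical log-concave targets with matching $\Sigma$, and products of identical symmetric log-concave factors with $\Sigma=I$. It uses the logarithmic coordinates that Cordero-Erausquin, Fradelizi, and Maurey (2004) applied to unconditional sets.

## 4 Examples

In these examples the proposal is $N(0,\gamma^2I)$ and the target is $N(0,V)$. Then $A(z)=2\Phi(-\frac12\|z\|_{V^{-1}})$, where $\Phi$ is the standard normal distribution function. Write $z=(z_1,w)$ with $w\in\mathbf R^{d-1}$.

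### 4.1 The ESJD need not be log-concave at all scales

Let $d\ge2$ and $V=\operatorname{diag}(L^2,1,\dots,1)$. As $L\to\infty$, the ESJD converges pointwise to

$$h_\infty(\gamma)=\frac{\gamma^{3-d}}{(2\pi)^{(d-1)/2}}\int\left(1+\frac{|w|^2}{\gamma^2}\right)e^{-|w|^2/2\gamma^2}\,2\Phi(-|w|/2)\,dw .$$

Since $(1+s)e^{-s/2}=1+s/2+O(s^2)$ uniformly for $s\ge0$, there are constants $c_0,c_1>0$ with

$$\gamma^{d-3}h_\infty(\gamma)=c_0+c_1\gamma^{-2}+O(\gamma^{-4}),\qquad\gamma\to\infty. \tag{4}$$

A concave function of $t$ cannot approach a finite limit at $+\infty$ strictly from above. So $\log h_\infty$ is not concave in $t$, and neither is $\log h$ for large $L$. Some restriction on $u$ is thus necessary in part (a) of the theorem.

### 4.2 In three dimensions, a slightly larger exponent gives two peaks

Take the same target with $d=3$, and let $h_{L,p}(\gamma)=\mathbf E[|\Delta|^p\alpha]$. By (4) there are $\gamma_1<\gamma_2$ with $h_{\infty,2}(\gamma_1)>h_{\infty,2}(\gamma_2)$. This inequality persists for all $p>2$ close enough to 2.

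Fix such a $p$. Using $|\Delta|\ge|\Delta_1|$, we find that $h_{\infty,p}(\gamma)\ge c\gamma^{p-2}$ for some $c>0$ and all large $\gamma$. Hence $h_{\infty,p}(\gamma_3)>h_{\infty,p}(\gamma_2)$ for some $\gamma_3>\gamma_2$. Both strict inequalities hold for large finite $L$, and $h_{L,p}$ vanishes at $0$ and $\infty$. It therefore has a local maximum on each side of $\gamma_2$.

### 4.3 An arbitrary norm can give two peaks

Let $d\ge2$ and $V=\operatorname{diag}(1,L^2,\dots,L^2)$, and measure squared distance by $z_1^2+\epsilon|w|^2$. As $L\to\infty$ the objective converges to

$$h_1(\gamma)+\epsilon(d-1)\gamma^2a_1(\gamma),$$

where $h_1$ and $a_1$ belong to the one-dimensional standard normal target. As $\gamma\to\infty$ we have $h_1\to0$ and $\gamma^2a_1\to\infty$. For small $\epsilon$ there are thus three scales at which the limit falls and then rises. As before, the objective has two local maxima for large finite $L$. The norm in the theorem cannot be replaced by an arbitrary Euclidean norm, however large $d$ is.

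## 5 Discussion

For a log-concave target in ten or more dimensions, the ESJD in the proposal's norm has no spurious local maxima in the scale. This does not depend on the quality of the proposal matrix, which matters early in adaptation, when the covariance estimate may be poor. Proposition 4 transfers the property to a long pilot run at a fixed scale. It gives no bound on the length of that run, and it does not address continual adaptation.

We have not settled the general case $2\le d\le9$. The threshold 10 comes from the constants in our proof, and we conjecture that the ESJD has a single peak for log-concave targets in every dimension. Section 4.2 shows that this is delicate for $d=3$, where the statement fails once the exponent 2 is slightly increased. It would also be of interest to find the smallest number that can replace 8 in part (a) of the theorem.

## Appendix

### Proof of Proposition 1

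For an integer $n\ge1$, let $f_n=(1+n^{-1}\log A)_+$. This function is even, and it is concave on the convex body $\{A\ge e^{-n}\}$. Thus

$$K_\epsilon=\{(z,v)\in\mathbf R^d\times\mathbf R^n:\ A(z)\ge e^{-n},\ |v|\le\epsilon f_n(z)\}$$

is a symmetric convex body. Since $f_n\le1$, for $\rho>\epsilon$ we have

$$\int_{|z|^2\le\rho^2-\epsilon^2}f_n^n\,dz\ \le\ \frac{\operatorname{vol}(K_\epsilon\cap\rho B^{d+n})}{\epsilon^n\operatorname{vol}(B^n)}\ \le\ \int_{|z|\le\rho}f_n^n\,dz .$$

The middle term is log-concave in $\log\rho$ by the quoted theorem. Let $\epsilon\to0$ and then $n\to\infty$, using $f_n^n\le A$ and $f_n^n\to A$. ∎

### Proof of Proposition 2

Convolving $A$ with a narrow centered Gaussian gives a smooth, positive, even, log-concave function whose logarithm has bounded Hessian. These convolutions are bounded by 1 and converge pointwise to $A$, so all moments of $Z$ converge. We may therefore assume that $Z$ has density $e^{-W}$, where $W$ is smooth and even, and $\nabla^2W$ is bounded and at least $I$.

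Let $\mathcal Lf=-\sum_i\partial_i^2f+\nabla W\cdot\nabla f$, so that $\mathbf E[g\,\mathcal Lf]=\mathbf E[\nabla f\cdot\nabla g]$. This self-adjoint operator has discrete spectrum and preserves parity, and its kernel consists of the constants. We use two standard inequalities, with $\|\cdot\|$ the Frobenius norm:

$$\mathbf E(\mathcal Lf)^2\ge\mathbf E\|\nabla^2f\|^2+\mathbf E|\nabla f|^2\quad\text{for $f$ in the domain of $\mathcal L$}, \tag{5}$$

$$\mathbf E|\nabla f|^2\ge2\operatorname{var}f\quad\text{for even $f$}. \tag{6}$$

The first follows from Bochner's formula, and the second is due to Cordero-Erausquin, Fradelizi, and Maurey (2004). All these facts are reviewed in Putterman (2026, Section 2).

Let $(f_j)$ be an orthonormal basis of the odd functions with $\mathcal Lf_j=\mu_jf_j$. Put $c_j=\mathbf E[Zf_j]\in\mathbf R^d$ and $s_j=|c_j|^2$. Parseval's identity gives $C=\sum_jc_jc_j^\top$. Consequently,

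$$s_j\le1,\qquad\sum_js_j=u,\qquad\sum_js_j^2\le\sum_{j,l}(c_j\cdot c_l)^2=\operatorname{tr}C^2. \tag{7}$$

The partial derivatives of $f_j$ are even, and $\mathbf E\nabla f_j=\mathbf E[Z\,\mathcal Lf_j]=\mu_jc_j$. Apply (5) to $f_j$ and (6) to its partial derivatives. This gives $\mu_j^2\ge2(\mu_j-\mu_j^2s_j)+\mu_j$, that is,

$$\mu_j\ge\frac3{1+2s_j}. \tag{8}$$

Next let $g$ be an even solution of $\mathcal Lg=S-u$. Its gradient is odd, so we can write $\nabla g=\sum_jx_jf_j$ with $x_j\in\mathbf R^d$. On the one hand,

$$\operatorname{var}S=\mathbf E[S\,\mathcal Lg]=2\,\mathbf E[Z\cdot\nabla g]=2\sum_jc_j\cdot x_j .$$

On the other hand, (5) gives $\operatorname{var}S\ge\sum_j(1+\mu_j)|x_j|^2$. Subtracting the inequality from twice the identity,

$$\operatorname{var}S\le\sum_j\left\{4c_j\cdot x_j-(1+\mu_j)|x_j|^2\right\}\le\sum_j\frac{4s_j}{1+\mu_j}.$$

By (7) and (8),

$$\delta\ge\sum_js_j\left(2-\frac4{1+\mu_j}\right)\ge\sum_j\frac{2s_j(1-s_j)}{2+s_j}\ge\frac23\left(u-\operatorname{tr}C^2\right)=\frac23\,\omega .$$

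Positivity of $\omega$ was shown in Section 2.1. The other assertions follow from (2), Jensen's inequality and the formula $r=u+2-\delta/u$. ∎

### Proof of Proposition 3

At any scale $\gamma$, take independent copies $Z_1,Z_2$ of $Z$, and set $P=(Z_1+Z_2)/\sqrt2$ and $Q=(Z_1-Z_2)/\sqrt2$. Given $P$, the density of $Q$ at $q$ is proportional to

$$A\left(\gamma\frac{P+q}{\sqrt2}\right)A\left(\gamma\frac{P-q}{\sqrt2}\right)e^{-|q|^2/2}.$$

The product of the first two factors is even and log-concave in $q$. By the Brascamp–Lieb inequality, the random matrix $D=I-\mathbf E[QQ^\top\mid P]$ satisfies $0\preceq D\preceq I$.

For a symmetric matrix $M$ we have $Z_1^\top MZ_1-Z_2^\top MZ_2=2P^\top MQ$. Therefore

$$\operatorname{cov}(Z^\top MZ,S)=2\,\mathbf E[P^\top MQ\,Q^\top P]=2\operatorname{tr}(MC)-2\,\mathbf E[P^\top MDP],$$

where we used $\mathbf EPP^\top=C$. By (2), this says that $\operatorname{tr}(MC')=-2\,\mathbf E[P^\top MDP]$. Expanding a nonnegative quadratic form and using $D\preceq I$ in its last term, we get

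$$0\le2\,\mathbf E\left[(P-MP)^\top D\,(P-MP)\right]\le\operatorname{tr}\{(2M-I)C'\}+2\operatorname{tr}(M^2C). \tag{9}$$

Now fix a scale $\gamma_1$, put $C_1=C(\gamma_1)$ and $M=I-C_1$, and define

$$G(\gamma)=\operatorname{tr}\{(I-2C_1)C(\gamma)\}+\operatorname{tr}C_1^2 .$$

Since $C\preceq I$, we have $\operatorname{tr}(M^2C)\le G$. Hence (9) gives $G'+2G\ge0$, so $\gamma^2G(\gamma)$ is nondecreasing. As $G(\gamma_1)=\omega(\gamma_1)$, it follows that $G(\gamma_1/\sqrt b)\le b\,\omega(\gamma_1)$. Using $C\preceq I$ once more,

$$u(\gamma)-u(\gamma_1)=G(\gamma)+2\operatorname{tr}\{C_1C(\gamma)\}-\operatorname{tr}C_1^2-\operatorname{tr}C_1\le G(\gamma)+\omega(\gamma_1).$$

Taking $\gamma=\gamma_1/\sqrt b$ completes the proof. ∎

### Proof of part (a) of the Theorem

Fix a scale $\gamma$ at which $u\ge8$.

*Step 1: a monotone function.* For $x>0$ let

$$R(x)=\int_{|z|^2\le x}A(\gamma z)\,dz,\qquad k(x)=\frac{2x}{R(x)}\,\frac{dR}{dx}.$$

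By Proposition 1, $k$ is nonincreasing. It is nonnegative and tends to $d$ as $x\to0$, so it is bounded.

The density of $S$ is $c\,e^{-x/2}\,dR/dx$ for a constant $c$. Let $U$ be the sum of $S$ and an independent $\chi^2_2$ variable. By convolution, $U$ has density $\frac c2e^{-x/2}R(x)$. Thus, for measurable $f$ of polynomial growth,

$$\mathbf E[k(U)f(U)]=\mathbf E[Sf(S)]. \tag{10}$$

*Step 2: a test function.* Put $m=\mathbf Ee^{-2U}=\frac15\mathbf Ee^{-2S}$ and

$$\psi(x)=\{x^2-(r+4)x+2r\}-\{x-u-2\}-\frac1{12}\left\{\frac{e^{-2x}}m-1\right\}.$$

We have $\mathbf EU=u+2$ and $\mathbf EU^2=ru+4u+8$. Hence each of the three expressions in braces has mean zero at $x=U$.

We apply (10) to each of them. By (3) and $ru=\mathbf ES^2$, the first gives $u(\log h)''$. The second gives $-\delta$. For the third, note that if the law of $Z$ is reweighted by $e^{-2S}$, then $\sqrt5Z$ has the law of the standardized accepted jump at scale $\gamma/\sqrt5$. So the third gives $u(\gamma/\sqrt5)-u$. Altogether,

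$$\mathbf E[k(U)\psi(U)]=u\,(\log h)''+\delta-\frac{u(\gamma/\sqrt5)-u}{12}. \tag{11}$$

*Step 3: $\psi$ changes sign once, from negative to positive.* By (2) and the monotonicity of $u$,

$$\mathbf Ee^{-2S}=5^{-d/2}\,\frac{a(\gamma/\sqrt5)}{a(\gamma)}=\exp\left(-\int_{t-\frac12\log5}^{t}u(e^s)\,ds\right)\le5^{-u/2}.$$

Write $u=8+v$ with $v\ge0$, and substitute $y=2-x$. Then $\psi=p(y)-\kappa e^{2y}$, where

$$p(y)=y^2+(r+1)y+u-4+\frac1{12},\qquad \kappa=\frac{e^{-4}}{12m}\ge\frac{5^{5+v/2}}{12e^4}\ge4.75+3.8v .$$

The last bound uses $5^5/(12e^4)>4.75$ and $5^{v/2}\ge1+0.8v$. Recall that $u\le r\le u+2$. We consider three ranges.

If $y\ge0$, then $p(y)\le y^2+(11+v)y+4.1+v$ and $e^{2y}\ge1+2y+2y^2$. Therefore

$$-\psi\ge(0.65-1.5y+8.5y^2)+v\,(2.8+6.6y)>0,$$

since the first quadratic has negative discriminant.

If $-1\le y\le0$, then $y^2+y\le0$ and $ry\le uy$, so $p(y)\le4.1+8y+v(1+y)$. The inequality $e^s\ge1+s$ gives

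$$4.75\,e^{2y}\ge4e^{2y+0.1}\ge4.4+8y,\qquad 3.8\,e^{2y}\ge\tfrac12e^{2y+1}\ge1+y .$$

Again $\psi<0$.

The remaining range is $x\ge3$. The monic quadratic $x\mapsto p(2-x)$ takes the value $u-r-47/12<0$ at $x=3$. Let $x_+>3$ be its larger root. Then $\psi<0$ on $[3,x_+]$. On $[x_+,\infty)$ both the quadratic and $-\kappa e^{4-2x}$ increase, and $\psi\to\infty$.

Hence there is a point $x_0$ with $\psi<0$ on $(0,x_0)$ and $\psi>0$ on $(x_0,\infty)$.

*Step 4: conclusion.* Since $\mathbf E\psi(U)=0$ and $k$ is nonincreasing,

$$\mathbf E[k(U)\psi(U)]=\mathbf E\left[\{k(U)-k(x_0)\}\,\psi(U)\right]\le0 .$$

Propositions 3 and 2 give $u(\gamma/\sqrt5)-u\le6\omega\le9\delta$. Substituting in (11),

$$u\,(\log h)''\le-\delta+\frac{9\delta}{12}=-\frac\delta4 .\qquad∎$$

### Proof of Proposition 6

(a) Insert the identity $(\rho^2+2)e^{-\rho^2/2}=\int_\rho^\infty s^3e^{-s^2/2}\,ds$ into (1), with $\rho=|z|/\gamma$, and put $s=e^y$. This gives

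$$\tilde h(e^t)=(2\pi)^{-d/2}\,e^{(2-d)t}\int F(e^{t+y})\exp\left(4y-\tfrac12e^{2y}\right)dy .$$

By Proposition 1 the integrand is log-concave in $(t,y)$, so Prékopa's theorem shows that $\log\tilde h$ is concave in $t$.

For $d\ge3$, $\tilde h$ vanishes at both ends of $(0,\infty)$. Its stationary points then form a nonempty interval, which is a single point because $\tilde h$ is analytic and nonconstant.

Since $\tilde h=\gamma^2a\,(u+2)$, equation (2) shows that $u=d-2+\delta/(u+2)\ge d-2$ at $\tilde\gamma$. At every scale, $h=\tilde h\,u/(u+2)$ and $u\le d$. Thus, for every $\gamma$,

$$h(\tilde\gamma)\ge\frac{d-2}d\,\tilde h(\tilde\gamma)\ge\frac{d-2}d\,\tilde h(\gamma)\ge\frac{d-2}d\cdot\frac{d+2}d\,h(\gamma).$$

(b) By symmetry we may replace $|z|^2$ in (1) by $d\,z_1^2$ and integrate over the positive orthant. With $z_i=e^{y_i}$,

$$h(e^t)\propto e^{-dt}\int A(e^{y_1},\dots,e^{y_d})\exp\Big(2y_1+\sum_iy_i-\tfrac12\sum_ie^{2(y_i-t)}\Big)\,dy .$$

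On the positive orthant, $A$ is log-concave and nonincreasing in each coordinate. The arithmetic–geometric mean inequality then shows that $A(e^{y_1},\dots,e^{y_d})$ is log-concave in $y$. The whole integrand is therefore log-concave in $(t,y)$, and Prékopa's theorem gives concavity of $\log h$. Uniqueness of the stationary point follows as in (a). ∎
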